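# Stability of Polynomial Recurrent Neural Networks under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which recurrent networks with polynomial state updates can be driven by non-degenerate additive Gaussian noise without exploding. Either the state grows doubly exponentially almost surely, or the network is a stack of layers, each of which becomes an input-gated linear recurrence after a finite polynomial lifting. An irreducible layer of this kind with $n$ neurons has degree at most $n^2$, and stationary networks attain this bound for every $n$. A stationary network has all moments finite if and only if it is a stack of stable linear recurrences with polynomial connections between layers. For input-output RNNs with a full row rank input matrix, these results become explicit conditions on the recurrent weights. Feedback without explosion is then possible only for quadratic activations.

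## 1 Introduction

Recurrent neural networks (RNNs) with polynomial activations are attractive in theory because derivatives of high order expose their weights. Sedghi and Anandkumar [14] use this to train the input-output RNN (IO-RNN)

$$\mathbb E[y_t\mid h_t]=A_2^\top h_t,\qquad h_t=\sigma(A_1x_t+Uh_{t-1}),\tag{1}$$

where the polynomial $\sigma$ acts elementwise. They decompose cross-moments between the output and score functions of the input, estimated along one long sequence.

Two ingredients of this method pull in opposite directions. The basic input with explicit score functions is the Gaussian. The concentration analysis, however, keeps the hidden state bounded by bounding the input and the weights. We ask what happens when the input really is Gaussian: *which polynomial recurrent networks survive it, and which of those have finite moments?*

For one neuron with additive noise, only affine updates survive. In higher dimensions there are three difficulties. (i) Leading terms can cancel along curves that run to infinity, and the state may stay near such a curve. (ii) These cancellations produce stationary networks of high degree, so the answer must be a classification. (iii) A real polynomial map can fold, so local instability need not produce large states. We resolve these difficulties for arbitrary polynomial updates and then specialize to (1).

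### 1.1 Summary of Results

Our contributions are (i) a structure theorem for networks that do not explode, (ii) a sharp bound on the degree of their layers, and (iii) a characterization of the networks with light tails.

**Explosion dichotomy:** A network either explodes at a doubly exponential rate or is a stack of layers of the form $\varphi_t=M_t\varphi_{t-1}+b_t$ (Theorem 4). Here $\varphi_t$ lists finitely many polynomial features of the layer's state, and $M_t,b_t$ depend only on the input, the noise and earlier layers. This is a polynomial counterpart of the selective state-space architecture [7]. An irreducible layer of width $n$ in such a stack has degree at most $n^2$, which is optimal (Theorem 5).

**Tails:** A stationary law has a power-law lower bound on its tail unless every layer has a constant, stable, linear recurrence (Theorem 6). The exceptional networks are a polynomial counterpart of deep linear state-space models [8]. They are also exactly the networks that keep the state bounded under bounded inputs and disturbances of every amplitude.

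**IO-RNNs:** If $A_1$ has full row rank and $\deg\sigma\ge3$, any cycle in the graph of $U$ causes explosion. If $\deg\sigma=2$, the network survives exactly when a cubic identity holds on each strongly connected component (Theorem 8).

**Related work:** **(a) Nonlinear time series:** The instability of scalar polynomial autoregressions under unbounded noise is classical [16]. Cline and Pu [5] give conditions for transience and study polynomial autoregressions. Pruning [12] avoids explosion by replacing a polynomial model with a stack of linear recurrences. Our results give a converse for the light-tailed case. For recursions already known to be affine, Bougerol and Picard [2] characterize stationarity and Kesten [11] derives power laws. We do not know of an earlier classification for multivariate polynomial updates. **(b) Exact linearization:** The link between bounded degree and state-affine realizations is due to Sontag [15]. Belabbas and Chen [1] give a sufficient condition for a polynomial vector field to have a finite linear lifting. Here such structure is shown to be *necessary* for stochastic stability. One step in our tail analysis extends the triangularization of maps with strongly nilpotent Jacobian [6].

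## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $v^{*2}$ for the elementwise square. As in [14], $A\odot B$ is the row-wise Kronecker product: its $i$-th row is the Kronecker product of the $i$-th rows of $A$ and $B$. Positive constants $c,C$ may depend on the network and may change from line to line.

**Directional degree:** For a nonzero polynomial $P$, let $\deg_vP$ be the largest $j$ with $\partial_v^jP\ne0$. For a nonzero linear space $E$ of polynomials, let $\deg_vE=\sup_{0\neq P\in E}\deg_vP$.

**Translation invariance:** The space $E$ is *translation invariant* if $P\in E$ implies $P(\cdot+a)\in E$ for all $a$. By Taylor's formula, the translates of $P$ and its derivatives of all orders span the same finite-dimensional space.

### 2.1 Problem Formulation

A *network* is a recursion

$$z_t=F(z_{t-1},x_t)+\epsilon_t,\qquad z_t\in\mathbb R^d,\tag{2}$$

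where $F$ is polynomial of degree at most $l$, with $l\ge2$. The inputs $x_t\sim N(0,I)$, the noises $\epsilon_t\sim N(0,\Sigma)$ and $z_0$ are mutually independent. We assume $\Sigma\succ0$, but $\Sigma$ may be arbitrarily small.

Suppose $A_1$ has full row rank, as in the recovery arguments of [14]. Then (1) needs no added noise: its preactivation satisfies (2) with $F(z)=U\sigma(z)$ and $\epsilon_t=A_1x_t$, where $F$ has no second argument.

The network *explodes* if there is $\theta>1$ such that, from every initial state, almost surely $|z_t|\ge\exp(\theta^t)$ for all large $t$. An exploding network has no stationary law.

Let $J(z,x)=\nabla_zF(z,x)$. A subspace $V$ is *invariant* if every $J(z,x)$ maps $V$ into itself. In that case $F(z+v,x)-F(z,x)\in V$ for $v\in V$, so $z_t \bmod V$ is again a network. A chain of invariant subspaces gives linear coordinates $z=(z^1,\dots,z^L)$ in which

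$$z^i_t=f_i(z^i_{t-1},u^i_t)+\epsilon^i_t,\qquad u^i_t=(z^1_{t-1},\dots,z^{i-1}_{t-1},x_t).\tag{3}$$

We call this a *stack* with *layers* $f_i$. A layer $f(z,u)$ with $z\in\mathbb R^n$ has *width* $n$. It is *irreducible* if the matrices $\nabla_zf$ have no common invariant subspace other than $0$ and $\mathbb R^n$.

**Definition 1.** A layer is *linear* if $f(z,u)=Bz+g(u)$ for a constant matrix $B$ and a polynomial $g$. It is *stable linear* if also $\rho(B)<1$. It is *liftable* if there are polynomial maps $\varphi,M,b$, with $z$ as the first $n$ coordinates of $\varphi(z)$, such that

$$\varphi(f(z,u)+a)=M(u,a)\varphi(z)+b(u,a)\quad\text{for all }z,u,a.\tag{4}$$

### 2.2 Review of state-affine liftings

The *iterates* of a layer $f$ are defined recursively. Those of depth $0$ are the maps $z\mapsto z+a$. Those of depth $k+1$ are the maps $z\mapsto f(\Phi(z),u)+a$, where $\Phi$ has depth $k$ and $u,a$ are arbitrary.

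Let $E_k(f)$ be the span of $1$ and the coordinates of all iterates of depth at most $k$, and let $E(f)=\bigcup_kE_k(f)$. Iterates are closed under composition. Hence all these spaces are translation invariant, and

$$P\in E(f),\ \Phi\text{ an iterate}\quad\Longrightarrow\quad P\circ\Phi\in E(f).\tag{5}$$

The first part of the next lemma is the observation-space construction of [15].

**Lemma 1 (Lifting).** *(a) A layer is liftable if and only if its iterates have bounded degree. One can then take $(1,\varphi)$ to be a basis of $E(f)$. We call this lifting canonical.*

*(b) Suppose $f$ is split into two layers along an invariant subspace $V$. If $\deg_vE(f)<\infty$ for all $v\in V$, the second layer is liftable. If $f$ is liftable, both layers are.*

For proof, see Appendix B.

## 3 Growth of translation-invariant polynomial spaces

A polynomial of high degree can stay small along a curve going to infinity. We show that its translates cannot all do so. By a *curve* we mean a function

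$$\gamma(s)=\sum_{e>0}s^ev_{\gamma,e}+O(1),\qquad s\to\infty,$$

where the sum has finitely many terms and real exponents.

**Lemma 2 (Growth along curves controls degree).** *Let $E$ be a translation-invariant space of polynomials on $\mathbb R^n$, let $\Gamma$ be a finite set of curves, and let $\beta\ge0$. Suppose $P(\gamma(s))=O(s^\beta)$ for every $P\in E$ and $\gamma\in\Gamma$. Then every $P\in E$ has degree at most $n\beta$ on every translate of*

$$W=\operatorname{span}\{v_{\gamma,e}:\gamma\in\Gamma,\ e\ge1\}.$$

**Proof Sketch:** Translation invariance bounds $P$ by $O(s^{n\beta})$ on sums of at most $n$ curves. After an anisotropic rescaling, these sums fill an open set, on which the leading part of $P$ cannot vanish identically.

For a finite-dimensional $E$ spanned by $P_1,\dots,P_p$, put $N_E(z)=(\sum_jP_j(z)^2)^{1/2}$. Changing the spanning set changes $N_E$ by a bounded factor. This is the analogue for a space of Hörmander's function $\tilde P$ [9], and we use his semialgebraic method to estimate it.

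**Lemma 3 (Uniform growth).** *Let $E$ be a finite-dimensional translation-invariant space on $\mathbb R^n$ that contains $1$. If $\deg_vE\ge D$ for every $v\ne0$, then $N_E(z)\ge c|z|^{D/n}$ for all $z$.*

The exponent depends only on $D$ and $n$, which lets us apply the lemma to iterates of any depth. For proofs of both lemmas, see Appendix B.

## 4 Classification and Guarantees

### 4.1 Preliminary insights

**A quadratic IO-RNN with feedback:** Take $\sigma(y)=y^2$, $A_1=I_2$ and $U=\lambda\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$. The difference $y_t=h_{t,1}-h_{t,2}$ satisfies

$$y_t=2\lambda(x_{t,1}-x_{t,2})\,y_{t-1}+x_{t,1}^2-x_{t,2}^2.$$

The square of the state has cancelled. For $8\lambda^2<1$ this recursion has a stationary solution of finite variance.

**Cancellation of high order:** Let $p_j(z)$ be the coefficient of $s^j$ in $\exp(z_1s+\dots+z_ns^n)$, so that $\deg p_j=j$. Let

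$$\gamma(y)=\big(y,\,-y^2/2,\,\dots,\,(-1)^{n-1}y^n/n\big)$$

list the first $n$ coefficients of $\log(1+ys)$. Multiplying exponentials gives $p_n(\gamma(y)+a)=p_n(a)+y\,p_{n-1}(a)$. Hence, for

$$F(z)=\gamma(\lambda p_n(z)),\tag{6}$$

the feature $y_t=p_n(z_t)$ satisfies

$$y_t=\lambda p_{n-1}(\epsilon_t)\,y_{t-1}+p_n(\epsilon_t).\tag{7}$$

Although $F$ has degree $n^2$, the network is governed by an affine recursion. We next show that every network that survives is built in this way.

### 4.2 General polynomial networks

**Theorem 4 (Explosion dichotomy).** *For every network (2), exactly one of the following holds.*

1. *It is a stack of $L\le d$ irreducible liftable layers, and almost surely $\log(1+|z_t|)=O(t^L\log t)$.*
2. *It explodes.*

In particular, explosion does not depend on $\Sigma$.

**Proof Sketch:** By Lemma 2, the directions in which the iterates have bounded degree form an invariant subspace. If it is nonzero, we split off a liftable layer and recurse. If it is zero, Lemma 3 and Gaussian anti-concentration show that a large state is very likely to square its norm within a fixed number of steps. For proof, see Appendix C.

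**Theorem 5 (Sharp degree bound).** *An irreducible liftable layer of width $n$ has degree at most $n^2$ in its state. So do all its iterates and its canonical lifting. For every $n$ and $\Sigma\succ0$, some irreducible network of width $n$ and degree exactly $n^2$ has a stationary law.*

Thus an irreducible network of degree greater than $d^2$ in its state always explodes. The case $d=1$ is the classical scalar statement. For proof, see Appendix C.

### 4.3 Analysis of stationary laws

Call $F$ *bounded-input stable* if, for every $K$, there is $K'$ such that all deterministic sequences in (2) with $|z_0|\le K$ and $\sup_t|x_t|,\sup_t|\epsilon_t|\le K$ satisfy $\sup_t|z_t|\le K'$.

**Theorem 6 (Light tails).** *The following are equivalent.*

1. *The network has a stationary law with all moments finite.*
2. *$F$ is bounded-input stable.*
3. *The network is a stack of stable linear layers.*

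*If these hold with $L$ layers, the stationary state is a Volterra series of degree at most $l^L$ in $(x_t,\epsilon_t)_t$. Its law $\pi$ then satisfies $\pi(|z|>R)\le C\exp(-cR^{2/l^L})$. If they fail, any stationary law $\pi$ satisfies $\pi(|z|>R)\ge R^{-\alpha}$ for some $\alpha<\infty$ and all large $R$.*

**Proof Sketch:** Unless the layers are linear, some product of Jacobians has a nonconstant, hence unbounded, trace. The noise can then steer the state along a periodic path on which derivatives grow exponentially faster than the square of the degree. By Markov's polynomial inequality, folding cannot absorb this growth. For proof, see Appendix D.

For an irreducible network, we also obtain a complete criterion for stationarity.

**Corollary 7.** *An irreducible network has a stationary law if and only if $F$ is liftable and the matrices $M(x_t,\epsilon_t)$ of its canonical lifting have negative top Lyapunov exponent.*

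### 4.4 IO-RNNs and bidirectional RNNs

The graph of $U$ has an edge $j\to i$ when $U_{ij}\ne0$, and loops count as cycles. For a strongly connected component $S$, let $U_S$ be the corresponding principal submatrix.

**Theorem 8 (IO-RNN under Gaussian input).** *Consider (1) with i.i.d. standard Gaussian input, $\deg\sigma=l\ge2$ and $A_1$ of full row rank.*

1. *If the graph of $U$ is acyclic, there is a stationary law with all moments finite.*
2. *Suppose the graph has a cycle, $l=2$, and*
$$U_S\,(U_S\odot U_S)=0\quad\text{for every strongly connected component }S.\tag{8}$$
*Then the network does not explode, but any stationary law has a power-law lower bound on its tail.*
3. *In all other cases the network explodes. In particular, it explodes whenever $U$ is invertible, however small its norm.*

These conclusions hold for both the preactivation $z_t$ and $h_t=\sigma(z_t)$, since $|z|\le|\sigma(z)|\le C|z|^l$ for large $z$. For proof, see Appendix E.

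The analysis in [14] assumes an invertible $U$, so its bound on the input is a real restriction. No fixed rescaling of a Gaussian input can replace that bound on arbitrarily long sequences. In the bidirectional model of [14], the forward and backward recursions are uncoupled, and Theorem 8 applies to each.

## 5 Conclusion

Under additive Gaussian noise, stability determines the architecture of a polynomial recurrent network. Avoiding explosion forces a stack of gated linear recurrences in polynomial features. Having all moments forces a stack of constant linear recurrences.

We have assumed that noise reaches every direction of the state. Some assumption is needed: without noise, $z_t=1-2z_{t-1}^2$ preserves $[-1,1]$ although its iterates have unbounded degree. We leave open the classification for degenerate noise, which includes IO-RNNs with more neurons than inputs and no state noise. We have also not extended the Lyapunov criterion of Corollary 7 to several layers.

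## Appendix A. Results used in the proofs

**(F1) Semialgebraic curves** [9, Appendix A]. Suppose a semialgebraic set $Z\subset\mathbb R\times\mathbb R^n$ has a nonempty fiber over every large $s$. Then $(s,\gamma(s))\in Z$ for all large $s$, for some convergent Puiseux series $\gamma$ in decreasing powers of $s$.

**(F2) Anti-concentration** [4]. If $q$ is a polynomial of degree at most $D$ in a Gaussian vector and $\|q\|_{L^2}>0$, then $\Pr(|q|\le\eta\|q\|_{L^2})\le CD\eta^{1/D}$.

**(F3) Markov's inequality** [3]. A polynomial $g$ of degree at most $D$ satisfies $\max_{[-1,1]}|g'|\le D^2\max_{[-1,1]}|g|$.

**(F4) Gaussian chaos** [10, Chapter 6]. An $L^2$ limit $X$ of polynomials of degree at most $D$ in jointly Gaussian variables satisfies $\Pr(|X|>R)\le C\exp(-cR^{2/D})$.

**(F5) Affine recursions** [2, Theorem 2.5]. Let $(M_t,b_t)$ be i.i.d., with $\log^+\|M_t\|$ and $\log^+|b_t|$ integrable. Suppose no nonempty proper affine subspace is almost surely mapped into itself by $w\mapsto M_tw+b_t$. Then $w_t=M_tw_{t-1}+b_t$ has a nonanticipative stationary solution if and only if the top Lyapunov exponent $\lim_t t^{-1}\mathbb E\log\|M_t\cdots M_1\|$ is negative.

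## Appendix B. Proofs of Lemmas 1, 2 and 3

### B.1 Proof of Lemma 1

(a) Suppose (4) holds, and let $\Phi$ be an iterate with initial shift $a_0$. Then $\varphi(\Phi(z))$ is an affine function of $\varphi(z+a_0)$, so $\deg\Phi\le\deg\varphi$.

Conversely, bounded degree makes $E(f)$ finite-dimensional. Extend $1,z_1,\dots,z_n$ to a basis $(1,\varphi)$. By (5), each coordinate of $\varphi(f(\cdot,u)+a)$ has an expansion in this basis. The expansion coefficients are linear functions of the monomial coefficients, so they are polynomial in $(u,a)$.

(b) Write $z=(z',z'')$ with $V=\{z'=0\}$. Every iterate of the first layer is the first block of an iterate of $f$. Every iterate of the second layer has the form $z''\mapsto\Phi''(0,z'')$ for an iterate $\Phi=(\Phi',\Phi'')$ of $f$, because the shifts can steer $z'$ through any prescribed sequence. Its degree is therefore at most the sum of $\deg_vE(f)$ over a basis of $V$. Both claims now follow from (a). ∎

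### B.2 Proof of Lemma 2

The space $E$ is closed under differentiation. By Taylor's formula, we may therefore drop the $O(1)$ term of each curve without affecting the hypothesis.

**Weights.** For $e>0$, let $V_e=\operatorname{span}\{v_{\gamma,e'}:\gamma\in\Gamma,\ e'\ge e\}$. Put $V=\bigcup_{e>0}V_e$ and $r=\dim V$. We may assume $r\ge1$. Choose a basis $b_1,\dots,b_r$ of $V$ and weights $w_i>0$ such that

$$V_e=\operatorname{span}\{b_i:w_i\ge e\}\qquad\text{for all }e>0.$$

In this basis, the $i$-th coordinate of $\gamma(s)$ is $c_{\gamma,i}s^{w_i}+o(s^{w_i})$, where $c_{\gamma,i}$ is the $i$-th coordinate of $v_{\gamma,w_i}$. Define $\gamma^0(u)=(c_{\gamma,i}u^{w_i})_{i\le r}$ for $u>0$.

**The tangent vectors of the curves $\gamma^0$ span $\mathbb R^r$.** Suppose $(\ell_1,\dots,\ell_r)$ annihilates all of them. Distinct powers of $u$ are linearly independent, so $\sum_{i:w_i=e}\ell_ic_{\gamma,i}=0$ for every $e$ and $\gamma$. Thus the linear form $\sum_{i:w_i=e}\ell_ib_i^*$ annihilates every $v_{\gamma,e}$. It also annihilates $V_{e'}$ for $e'>e$. Hence it annihilates $V_e$, which forces $\ell_i=0$ whenever $w_i=e$. So $\ell=0$.

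We can therefore choose $\gamma_1,\dots,\gamma_r\in\Gamma$, with repetitions allowed, such that

$$\Psi(u_1,\dots,u_r)=\sum_j\gamma_j^0(u_j)$$

has invertible derivative at some point. Its image contains an open set.

**Comparing growth rates.** Let $P\in E$ be nonzero on $V$. Give the $i$-th coordinate weight $w_i$, and let $P^0$ be the part of $P|_V$ of highest weighted degree $D$. Fix $u$ with $P^0(\Psi(u))\ne0$. Then

$$P\Big(\sum_j\gamma_j(u_js)\Big)=\big(P^0(\Psi(u))+o(1)\big)s^D.\tag{9}$$

Let $T\subset E$ be the span of the translates of $P$. The polynomial $P(a_1+\dots+a_r)$ belongs to $T$ as a function of each $a_j$ separately, so it belongs to $T^{\otimes r}$. It is therefore a finite sum of products $P_1(a_1)\cdots P_r(a_r)$ with $P_j\in E$. By hypothesis, the left side of (9) is $O(s^{r\beta})$, and hence $D\le n\beta$.

All weights on $W=V_1$ are at least $1$, so $\deg P|_W\le n\beta$. Applying this to the translates of $P$ finishes the proof. ∎

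### B.3 Proof of Lemma 3

By (F1), there is a Puiseux curve $\gamma(s)$ that minimizes $N_E$ on the sphere $|z|=s$ for all large $s$. Its leading term is $sv$ for a unit vector $v$. Since $N_E(\gamma(s))^2$ is also a Puiseux series, $N_E(\gamma(s))\sim cs^\beta$ for some $\beta$. We have $\beta\ge0$ because $1\in E$.

Lemma 2 gives $D\le\deg_vE\le n\beta$, which proves the bound for large $|z|$. On bounded sets it holds because $N_E$ is bounded below. ∎

## Appendix C. Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

**Step 1: liftable stacks do not explode.** By (4), the features $\varphi_t=\varphi(z_t^i)$ of layer $i$ satisfy

$$\log(2+|\varphi_t|)\le\log(2+|\varphi_{t-1}|)+C\log(2+|u_t^i|+|\epsilon_t|).$$

Almost surely $|x_t|+|\epsilon_t|\le t$ for all large $t$. Induction on $i$ gives $\log(2+|z_t^i|)=O(t^i\log t)$. By Lemma 1(b), any stack of liftable layers refines to a stack of irreducible liftable layers. It remains to show that every network is a liftable stack or explodes.

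**Step 2: an invariant subspace.** Write $E=E(F)$ and $E_k=E_k(F)$, and define

$$V=\{v:\deg_vE<\infty\}.$$

This is a subspace, since linear combinations of commuting nilpotent operators on $E$ are nilpotent.

Fix $v\in V$ and a point $(z,x)$, and consider the polynomial curve $\gamma(s)=F(z+sv,x)$. Its coefficient of $s$ is $J(z,x)v$. By (5), $P(\gamma(s))=O(s^{\deg_vE})$ for every $P\in E$. Lemma 2 gives

$$\deg_{J(z,x)v}E\le d\,\deg_vE<\infty.$$

So $V$ is invariant.

**Step 3: reduction to $V=0$.** We induct on $d$. If $V=\mathbb R^d$, then $E$ has bounded degree and $F$ is liftable. If $0\ne V\ne\mathbb R^d$, split the network along $V$. The second layer is liftable by Lemma 1(b), and the first is a network of smaller dimension. If that network is a liftable stack, so is the original one. If it explodes, so does the original one. We may thus assume $V=0$, and we prove explosion.

**Step 4: a large state squares its norm.** The sets $\{v:|v|=1,\ \partial_v^{3d}E_k\ne0\}$ are open in the unit sphere, increase with $k$, and cover it. By compactness, one of them is the whole sphere. Fix such a $k\ge1$. Lemma 3 gives

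$$N_{E_k}(m)\ge c|m|^3.\tag{10}$$

Let $m_t=z_t-\epsilon_t$ for $t\ge1$. This is a Markov chain, $m_{t+1}=F(m_t+\epsilon_t,x_{t+1})$, for the filtration $\mathcal F_t$ generated by $z_0$, $x_{\le t}$ and $\epsilon_{<t}$.

Given $m_t=m$, the vector $(z_t,\dots,z_{t+k})$ is a polynomial $Q_m(\omega)$ of degree at most $l^k$ in the non-degenerate Gaussian vector

$$\omega=(\epsilon_t,x_{t+1},\epsilon_{t+1},\dots,x_{t+k},\epsilon_{t+k}).$$

As $\omega$ varies, the blocks of $m\mapsto Q_m(\omega)$ run through all iterates of depth at most $k$. Hence the coefficients of $Q_m$, viewed as polynomials in $m$, span $E_k$ together with $1$.

By (10), for large $|m|$ some coordinate of $Q_m$ has a coefficient of size at least $c|m|^3$. By equivalence of norms, that coordinate has $L^2$ norm at least $c|m|^3$. Now (F2) gives

$$\Pr\Big(\max_{0\le j\le k}|z_{t+j}|\le2|m|^2\ \Big|\ m_t=m\Big)\le C|m|^{-1/l^k}.$$

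Also, $\max_{0\le j\le k}|\epsilon_{t+j}|\le|m|$ except with probability $C/|m|$. Outside these two exceptional events, $|m_{t+j}|\ge|m|^2$ for some $j$, and $j\ne0$ when $|m|>1$. So there are $\kappa>0$ and $R\ge3$ such that

$$\Pr\Big(\max_{1\le j\le k}|m_{t+j}|\ge|m|^2\ \Big|\ m_t=m\Big)\ge1-|m|^{-\kappa}\qquad\text{for }|m|\ge R.\tag{11}$$

**Step 5: explosion is almost sure.** Increase $R$ until $\sum_{r\ge0}R^{-\kappa2^r}\le1/2$. Let $\mathcal B$ be the event that there are times $\tau_0<\tau_1<\cdots$ with

$$\tau_{r+1}-\tau_r\le k,\qquad|m_{\tau_r}|\ge R^{2^r}\qquad\text{for all }r.$$

By (11) and the strong Markov property, $\Pr(\mathcal B\mid\mathcal F_t)\ge1/2$ whenever $|m_t|\ge R$.

Since $V=0$, the map $F$ is nonconstant. The probability that $|F(m+\epsilon_t,x_{t+1})|\ge R$ is therefore positive. It is continuous in $m$, so it is at least some $p_0>0$ on $|m|\le R$. Hence $\Pr(\mathcal B\mid\mathcal F_t)\ge p_0/2$ for all $t$. Lévy's zero-one law gives $\Pr(\mathcal B)=1$.

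Finally, put $Y_t=\log(t+|m_t|)$. The almost sure bound on the noise gives $Y_{t+1}\le(l+1)Y_t$ for large $t$. Comparing $t$ with the first $\tau_r\ge t$, we get

$$Y_t\ge(l+1)^{-k}\,2^{(t-\tau_0)/k}$$

for large $t$. Thus $|z_t|\ge\exp(\theta^t)$ eventually, for any $1<\theta<2^{1/k}$. ∎

### C.2 Proof of Theorem 5

**A direction of degree at most $n$.** The space $E=E(f)$ is finite-dimensional. It is spanned by $1$ and the coordinates of finitely many iterates $\Phi_1,\dots,\Phi_p$, which we take to include the identity. Put $H(z)=\max_j|\Phi_j(z)|$. By (5),

$$N_E(\Phi_j(z))\le CN_E(z)\le C(1+H(z)).$$

If $\deg_vE\ge n+1$ for all $v\ne0$, Lemma 3 would give $H^{1+1/n}\le C(1+H)$. This is impossible because $H(z)\ge|z|$. So some $v\ne0$ has $\deg_vE\le n$.

**The upper bound.** Consider the polynomial curves $s\mapsto\Phi(sv)$, where $\Phi$ is an iterate. Their coefficients of $s$ are the vectors $J_k\cdots J_1v$ with $k\ge0$. The $J_i$ can be any Jacobians of $f$, because the shifts can place each intermediate point anywhere. These vectors span a nonzero invariant subspace, which is $\mathbb R^n$ by irreducibility.

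Choose finitely many of the curves whose coefficients of $s$ span $\mathbb R^n$. By (5), every $P\in E$ is $O(s^n)$ along each of them. Lemma 2, with $\beta=n$ and $W=\mathbb R^n$, gives $\deg P\le n^2$.

**Sharpness.** Take (6) with $0<|\lambda|\,\mathbb E|p_{n-1}(\epsilon_1)|<1$. Its last coordinate has degree $n^2$. Iterating (7) backwards gives a series that converges in $L^1$ to a stationary solution $y_t$. Then $z_t=\gamma(\lambda y_{t-1})+\epsilon_t$ satisfies $p_n(z_t)=y_t$, so it is a stationary solution of (2).

To check irreducibility, note that

$$J(z)v=\lambda\,\partial_vp_n(z)\,\gamma'(\lambda p_n(z)),\qquad\partial_vp_n=\sum_{j=1}^nv_jp_{n-j}.$$

For $v\ne0$ the polynomial $\partial_vp_n$ is nonzero, since the $p_j$ have distinct degrees. An invariant subspace containing $v$ therefore contains $\gamma'(y)=(1,-y,\dots,(-y)^{n-1})$ for infinitely many $y$. These vectors span $\mathbb R^n$. ∎

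## Appendix D. Proofs of Theorem 6 and Corollary 7

### D.1 Proof of Theorem 6

**Step 1: constant traces force linear layers.** Suppose that, for every $q$, the trace of a product of $q$ Jacobians does not depend on the $q$ points at which they are evaluated. Let $\mathcal A$ be the unital algebra generated by the Jacobians, and let

$$\mathcal I=\{X\in\mathcal A:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathcal A\}.$$

This is a two-sided ideal, and it contains every difference of two Jacobians. Each $X\in\mathcal I$ has $\operatorname{tr}X^j=0$ for all $j\ge1$, so it is nilpotent. Thus $\mathcal I$ lies in the Jacobson radical and annihilates every simple $\mathcal A$-module.

Take a maximal chain of invariant subspaces. Its quotients are simple, so the diagonal blocks of $J$ are constant. Every layer of the resulting stack is linear.

**Step 2: a strongly expanding periodic path.** Suppose the network is not a stack of linear layers. By Step 1, one of the traces is a nonconstant polynomial, hence unbounded. So there are $q$ and a $q$-periodic sequence $(\bar z_t,\bar x_t)$ such that

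$$T=J(\bar z_{q-1},\bar x_q)\cdots J(\bar z_0,\bar x_1)\quad\text{has}\quad\rho:=\rho(T)\ge4l^{2q}.$$

Split $\mathbb R^d=W_+\oplus W_-$ into the spectral subspaces for eigenvalues of modulus equal to $\rho$ and less than $\rho$. There are $\rho/2<\rho_-<\rho_+<\rho$ and norms on $W_\pm$ such that $\|Tv\|\ge\rho_+\|v\|$ on $W_+$ and $\|Tv\|\le\rho_-\|v\|$ on $W_-$.

Every matrix close enough to $T$ preserves the cone $\|v_-\|\le\|v_+\|$, and on this cone it multiplies $\|v_+\|$ by at least $\rho/2$. A product of $r$ such matrices therefore has norm at least $c(\rho/2)^r$.

Fix a small $\eta>0$. Let $G_r$ be the set of sequences $(x_t,\epsilon_t)_{1\le t\le qr}$ for which the trajectory started at $\bar z_0$ satisfies

$$|z_t-\bar z_t|\le\eta,\qquad|x_t-\bar x_t|\le\eta\qquad(1\le t\le qr).$$

Each step has conditional probability bounded below, so $\Pr(G_r)\ge e^{-Cr}$. All sequences in $G_r$ are bounded by a constant independent of $r$.

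**Step 3: from derivatives to values.** Fix a sequence in $G_r$. The map $z_0\mapsto z_{qr}$ has degree at most $D=l^{qr}$. For $\eta$ small enough, its derivative at $\bar z_0$ is a product of $r$ matrices as in Step 2. So some coordinate $g$ of the map has a partial derivative at $\bar z_0$ of size at least

$$c(\rho/2)^r\ge c\,2^rD^2.$$

Let $K=\bar z_0+[-1,1]^d$. By (F3), $\max_K|\partial_ig|\le D^2\max_K|g|$ for all $i$, and hence $\max_K|g|\ge c2^r$. Since $r$ is arbitrary, $F$ is not bounded-input stable.

The same derivative bound shows that $|g|\ge\frac12\max_K|g|$ at all points of $K$ within sup-distance $1/(2dD^2)$ of a maximizer. These points have volume at least $(2dD^2)^{-d}\ge e^{-Cr}$.

A stationary law $\pi$ is a convolution with $N(0,\Sigma)$, so its density is bounded below on $K$. Start from $z_0\sim\pi$ and integrate over $G_r$ to get

$$\pi(|z|\ge c2^r)\ge e^{-Cr}\qquad\text{for all }r\ge1.$$

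This is the power-law lower bound. In particular, statement 1 fails.

**Step 4: stacks of linear layers.** Now suppose $f_i(z,u)=B_iz+g_i(u)$ for all $i$. Write $\epsilon_t^i$ as a linear function of $(\epsilon_t^1,\dots,\epsilon_t^{i-1})$ plus an independent non-degenerate Gaussian $\zeta_t$. Then $z_t^i$ is the sum of $\sum_{j<t}B_i^j\zeta_{t-j}$ and an independent term.

If $\rho(B_i)\ge1$, the covariance of this Gaussian sum is unbounded in $t$, so there is no stationary law. Bounded-input stability also fails. Indeed, a deterministic change $\zeta_t$ in $\epsilon_t^i$ changes $z_t^i$ by the same sum, and $\sum_j\|B_i^j\|=\infty$.

If all $\rho(B_i)<1$, bounded-input stability follows layer by layer. Moreover,

$$z_t^i=\sum_{j\ge0}B_i^j\big(g_i(u^i_{t-j})+\epsilon^i_{t-j}\big)$$

defines a stationary solution. By induction on $i$, it is a limit, in every $L^p$ with $p<\infty$, of polynomials of degree at most $l^i$ in the Gaussian variables. So (F4) gives the tail bound and all moments. The stationary law is unique because the transition density is everywhere positive. ∎

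### D.2 Proof of Corollary 7

By Theorem 4, an irreducible network with a stationary law is liftable. So assume $F$ is liftable, and take its canonical lifting.

We first check the hypothesis of (F5). Identify affine functions on the feature space with $E(F)$ by composing with $\varphi$. Suppose a nonempty proper affine subspace $H$ is almost surely invariant. By continuity, it is invariant for every $(x,a)$. Let $I\subset E(F)$ be the nonzero space of affine functions that vanish on $H$. Then $P\in I$ implies $P(F(\cdot,x)+a)\in I$. The constant $1$ is a linear combination of the translates of any nonzero polynomial. Hence $1\in I$, a contradiction.

A stationary law of the network gives a nonanticipative stationary solution $\varphi(z_t)$ of the lifted recursion. By (F5), the exponent is negative.

Conversely, if the exponent is negative, then $M_t\cdots M_1\to0$ almost surely. So $\varphi(z_t)$ approaches the stationary solution given by (F5), and $z_t$ converges in law. The limit is stationary because $F$ is continuous. ∎

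## Appendix E. Proof of Theorem 8

Here $F(z)=U\sigma(z)$ and $J(z)=U\operatorname{Diag}(\sigma'(z))$.

**Case 1.** In topological order, each neuron is a linear layer with $B_i=0$. Theorem 6 applies.

**Case 2.** In topological order, each component $S$ is a layer $f(z,u)=U_S\sigma(z)+g(u)$. Put $r=U_S\sigma(z)$ and $v=g(u)+a$, and let $\sigma_2$ be the leading coefficient of $\sigma$. Then $f(z,u)+a=r+v$, and

$$U_S\sigma(r+v)=U_S\sigma(v)+U_S\operatorname{Diag}(\sigma'(v))\,r+\sigma_2U_Sr^{*2}.$$

Since $r^{*2}=(U_S\odot U_S)(\sigma(z)\otimes\sigma(z))$, the last term vanishes by (8). Thus $\varphi(z)=(z,U_S\sigma(z))$ is a lifting, and the network does not explode.

Now take a cycle $j_1\to\dots\to j_q\to j_1$. For diagonal matrices $D_1,\dots,D_q$, the coefficient of $\prod_s(D_s)_{j_sj_s}$ in $\operatorname{tr}(UD_q\cdots UD_1)$ is the product of the weights on the cycle, which is nonzero. The range of $\sigma'$ contains an interval, so this trace of Jacobians is nonconstant. In a stack of linear layers all such traces are constant. Theorem 6 therefore gives the lower bound on the tail.

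**Case 3.** In a liftable stack, let $\Delta_i(k)$ be the degree, in the initial state, of the features of layer $i$ after $k$ steps. By (4),

$$\Delta_i(k+1)\le\Delta_i(k)+C\max_{j<i}\Delta_j(k),$$

where an empty maximum is $0$. So iterates of depth $k$ have degree $O(k^{L-1})$. By Theorem 4, it suffices to exhibit exponential growth of the degree.

Treat the shifts as variables, and set $z_0=z+a_0$ and $z_{k+1}=U\sigma(z_k)+a_{k+1}$. Let $\delta_j(k)$ be the degree in $z$ of the coordinate $z_{k,j}$. It is attained by an iterate with generic shifts, and $\delta_j(0)=1$. Differentiating in a shift cannot raise the degree in $z$. Since $\partial z_{k+1,i}/\partial a_{k,j}=U_{ij}\sigma'(z_{k,j})$,

$$\delta_i(k+1)\ge(l-1)\,\delta_j(k)\qquad\text{for every edge }j\to i.\tag{12}$$

For $l\ge3$, this gives exponential growth around any cycle.

Let $l=2$, and suppose (8) fails on $S$. Put $T_{ipq}=\sum_jU_{ij}U_{jp}U_{jq}$. For $i,p,q\in S$, only $j\in S$ contribute, so these numbers are the entries of $U_S(U_S\odot U_S)$. Fix $i,p,q\in S$ with $T_{ipq}\ne0$.

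Write $\sigma(y)=\sigma_2(y-y_0)^2+\sigma_0$ and $w_j=z_{k,j}-y_0$. Then $z_{k+2,i}=G(w)$, where

$$G(w)=\sigma_2^3\sum_{p',q'}T_{ip'q'}w_{p'}^2w_{q'}^2+\big(\text{an affine function of }w^{*2}\big).$$

The coefficients of the affine part depend only on $a_{k+1}$ and $a_{k+2}$. Differentiation in $a_{k,j}$ is therefore differentiation in $w_j$. Direct calculation gives

$$\partial_p\partial_qG=8\sigma_2^3T_{ipq}w_pw_q\quad(p\ne q),\qquad w_p\partial_p^2G-\partial_pG=8\sigma_2^3T_{ipp}w_p^3.$$

Comparing degrees in $z$ in the first identity if $p\neq q$, and in the second if $p=q$, we obtain

$$\delta_i(k+2)\ge\delta_p(k)+\delta_q(k).\tag{13}$$

Since $T_{ipq}\ne0$, some $j$ has edges $p\to j$, $q\to j$ and $j\to i$. By strong connectivity, there is a closed walk at $i$ ending in $p\to j\to i$, and another ending in $q\to j\to i$. Repeat them until they have a common length $b$. This gives walks of length $b-2$ from $i$ to both $p$ and $q$. By (12) and (13), $\delta_i(k+b)\ge2\delta_i(k)$, so the degree grows exponentially.

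Finally, suppose $U$ is invertible. Then it is not nilpotent, so its graph has a cycle. Every $U_S$ is also invertible, so (8) fails. Hence the network falls under Case 3. ∎

## References

[1] M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. arXiv:2301.04048, 2023.

[2] P. Bougerol and N. Picard. Strict stationarity of generalized autoregressive processes. *Annals of Probability*, 20(4):1714–1730, 1992.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

[5] D. B. H. Cline and H. H. Pu. Geometric transience of nonlinear time series. *Statistica Sinica*, 11:273–287, 2001.

[6] A. van den Essen and E. Hubbers. Polynomial maps with strongly nilpotent Jacobian matrix and the Jacobian conjecture. *Linear Algebra and its Applications*, 247:121–132, 1996.

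[7] A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

[8] A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. In *ICLR*, 2022.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

[12] J. Kim, S. Kim, E. Schaumburg, and C. A. Sims. Calculating and using second-order accurate solutions of discrete time dynamic equilibrium models. *Journal of Economic Dynamics and Control*, 32(11):3397–3414, 2008.

[13] E. D. Sontag. Discrete-time polynomial systems with inputs and outputs: structure, reachability, observability, and minimal realizations. arXiv:2609.36423, 2026.

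[14] H. Sedghi and A. Anandkumar. Training input-output recurrent neural networks through spectral methods. arXiv:1603.00954, 2016.

[15] E. D. Sontag. Realization theory of discrete-time nonlinear systems: Part I, the bounded case. *IEEE Transactions on Circuits and Systems*, 26:342–356, 1979. See also [13, Section 6].

[16] H. Tong. *Non-linear Time Series: A Dynamical System Approach*. Oxford University Press, 1990.
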